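# THE NORMAL OPERATOR, MONOTONE SELECTIONS AND HAUSDORFF DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a result of Aussel and Hadjisavvas, the normal operator of a continuous quasiconvex function on $\mathbb R^n$ has a nonvanishing cyclically monotone selection on each nonminimal level set, hence on a set of dimension $n-1$. We determine how far this dimension can be raised for locally Lipschitz functions that are strongly quasiconvex on bounded sets. If $n\ge3$, it cannot be raised: for some $C^1$ function of this class without critical points, every set carrying a nonvanishing monotone selection has Hausdorff dimension at most $n-1$. In the plane, every function of the class has a nonvanishing cyclically monotone selection on a set of dimension at least $4/3$, and $4/3$ is best possible.

**Key words.** Quasiconvexity, normal operator, cyclic monotonicity, convexifiability, Hausdorff dimension.

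**AMS subject classifications.** Primary: 26B25; Secondary: 47H05, 49J52, 28A78.

## 1. Introduction

Let $f$ be a continuous quasiconvex function on $\mathbb R^n$, and let $N^a$ be the normal operator to its adjusted sublevel sets, introduced by Aussel and Hadjisavvas [3]. Their Proposition 3.3 contains two monotonicity statements. On the whole space, $N^a$ is cyclically quasimonotone. On a single nonminimal level set, suitable unit vectors of $N^a$ are cyclically *monotone*. We ask how large a set can replace the level set in the second statement, when the lengths of the normals may be chosen freely. By Rockafellar's theorem [16], this amounts to asking on how large a set the normals of $f$ can be matched by subgradients of one convex function.

The global form of the question is classical. De Finetti [5] and Fenchel [9] found quasiconvex functions whose sublevel sets are not those of any convex function, and criteria were given by Kannai [11] and by Connell and Rasmusen [4]. At the other extreme, Afriat [1] showed that finitely many normals satisfying an acyclicity condition can always be rescaled to be cyclically monotone. Afriat's theorem was extended to infinite sets by Reny [15] and, in separable Banach spaces, by De Pascale and Pegon [6], but the potentials obtained are only quasiconvex. To our knowledge, the size of the sets on which a convex potential survives has not been determined.

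We determine it for the class $\mathcal Q_n$ of locally Lipschitz functions on $\mathbb R^n$ that are strongly quasiconvex on bounded sets. The Hausdorff dimension that can be guaranteed in this class is exactly

$$4/3\quad\text{if } n=2,\qquad\qquad n-1\quad\text{if } n\ge3,$$

both for monotone and for cyclically monotone selections. In particular, the normal operator of a strongly quasiconvex function need not split into countably many rescaled monotone operators, even on a set of positive measure.

The closest results in method are restriction theorems for functions of one variable. Kahane and Katznelson [10] and Máthé [12] proved that every continuous function has bounded variation on a set of dimension $1/2$. We borrow from this work the idea of refining the range and the domain together. Our upper bounds count intervals scale by scale, as do those of Angel, Balka, Máthé and Peres [2], and use a partial form of Minty's change of variables [13]. The additional difficulty here is that the lengths of the normals are unknown, and must be compatible both along and across the level sets.

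Section 2 contains the definitions and two examples that explain the hypotheses. Section 3 gives the upper bounds. Section 4 proves the planar lower bound, under a curvature condition weaker than membership in $\mathcal Q_2$.

## 2. Definitions and first examples

We write $\dim$ for Hausdorff dimension, $|A|$ for Lebesgue outer measure, and $\overline B(A,\varepsilon)$ for the closed $\varepsilon$-neighborhood of $A$. For two points $x,x'$ and a quantity $u$ depending on the point, $\Delta u$ means $u(x')-u(x)$.

Throughout, $n\ge2$ and $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is quasiconvex, with an open domain on which it is continuous and nonconstant. Put $\Omega=\operatorname{dom}f\setminus\arg\min f$. Let $S_a$, $S_a^<$, $S_a^=$ be the sets where $f\le a$, $f<a$, $f=a$. For $x\in\Omega$, let $\rho_x=\operatorname{dist}(x,S^<_{f(x)})$. Following [3], we denote by $N(x)$, $N^<(x)$, $EN(x)$ and $N^a(x)$ the normal cones at $x$ to

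$$S_{f(x)},\qquad S^<_{f(x)},\qquad \overline B(S^<_{f(x)},\rho_x),\qquad S_{f(x)}\cap\overline B(S^<_{f(x)},\rho_x),$$

respectively. Thus $N\cup EN\subseteq N^a\subseteq N^<$. We use two facts from [3].

**Proposition 2.1** ([3, Propositions 3.3 and 3.5]).

*i) The unit vectors of $EN$ form a cyclically monotone operator on each level set.*

*ii) $N^a$ is cone upper semicontinuous on $\Omega$. In particular, if $x_i\to x\in\Omega$, $\xi_i\in N^a(x_i)$ and $\xi_i\to\xi$, then $\xi\in N^a(x)$.*

**Definition 2.2.** A set $E\subseteq\Omega$ is a *set of monotonicity* of $f$ if there is a monotone map $\xi:E\to\mathbb R^n\setminus\{0\}$ with $\xi(x)\in N^a(x)$ for all $x\in E$. It is a *set of cyclic monotonicity* if $\xi$ can be taken cyclically monotone. The suprema of the dimensions of these sets are denoted by $d_m(f)$ and $d_c(f)$.

A map $\xi$ is cyclically monotone as soon as it has a *potential*, that is, a function $\varphi:E\to\mathbb R$ with

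$$\varphi(x')-\varphi(x)\ge\langle\xi(x),x'-x\rangle\qquad(x,x'\in E).\tag{2.1}$$

The class $\mathcal Q_n$ consists of the locally Lipschitz functions $f:\mathbb R^n\to\mathbb R$ that satisfy Polyak's condition [14] on every ball: for some $c>0$ depending on the ball,

$$f((1-\theta)x+\theta x')\le\max\{f(x),f(x')\}-c\,\theta(1-\theta)|x-x'|^2\qquad(0\le\theta\le1).\tag{2.2}$$

**Proposition 2.3.** *One has $n-1\le d_c(f)\le d_m(f)\le n$. If $f\in\mathcal Q_n$ is of class $C^2$, then $d_c(f)=n$.*

*Proof.* Let $a\in f(\Omega)$. The part of the boundary of the open convex set $S_a^<$ that lies in $\operatorname{dom}f$ is a nonempty hypersurface contained in $S_a^=$. Its outer normals belong to $EN$, so Proposition 2.1 i) gives the first inequality.

The last assertion is classical. At a noncritical point, (2.2) makes the Hessian positive definite on $\nabla f^\perp$. Hence $e^{Kf}$ is convex near this point for large $K$, and its gradient is the required selection. □

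Nothing can be gained over $n-1$ if the normals must have unit length, as they do in Proposition 2.1 i).

**Example 2.1.** Let $f(y,t)=t+y^2/2$, with unit normal $\nu=(y,1)/\sqrt{1+y^2}$. If $y\ne0$ and $e=(1,2/y)$, then $\langle D\nu\,e,e\rangle<0$. Near such a point, the secants of a set on which $\nu$ is monotone therefore avoid an open cone around $e$. So this set is locally contained in a Lipschitz graph off the line $y=0$, and its dimension is at most $1$.

Even with free lengths, a gain for $d_c$ requires some curvature.

**Example 2.2.** Let $f(y,t)=t/y$ on $\{y>0\}$. We show that $d_c(f)=1$.

A selection has the form $\xi=\lambda\,(-t,y)$ with $\lambda>0$. Suppose that it is cyclically monotone on $E$, and put $s=t/y$, $v=1/y$. After a countable decomposition and a scaling, we may assume that $1\le\lambda\le2$, that $v$ is bounded, and that $s$ lies in a half-open unit interval. We have

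$$\langle\xi(x_i),x_j-x_i\rangle=\lambda_id_{ij},\qquad d_{ij}=y_iy_j(s_j-s_i).$$

Cycles of length two show that $s_i<s_j$ implies $\lambda_i\le\lambda_j$. For a dyadic subinterval $I$, let $\alpha(I)$ and $\beta(I)$ be the oscillations of $\lambda$ and $v$ on $E\cap\{s\in I\}$. In each generation, $\sum\alpha(I)\le1$.

For three points with $s_1\le s_2\le s_3$ in $I$ and $s_1<s_3$, the two cycles of length three give

$$|d_{12}+d_{23}-d_{13}|\le\alpha(I)\,d_{13}.$$

Dividing by $y_1y_2y_3(s_3-s_1)$, we find that $(s_2,v_2)$ lies within vertical distance $C\alpha(I)$ of the chord joining $(s_1,v_1)$ and $(s_3,v_3)$. Apply this to two points in each half $I',I''$ of $I$, using the chord through the outer two. It follows that

$$\beta(I')+\beta(I'')\le\beta(I)+2C\alpha(I).$$

Thus $\sum\beta(I)=O(k)$ in generation $k$. In the coordinates $(s,v)$, the set $E$ is covered by $O(k2^k)$ squares of side $2^{-k}$, and so $\dim E\le1$.

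## 3. Functions with small sets of monotonicity

**Theorem 3.1.** *For each $n\ge2$ there is a function $f\in\mathcal Q_n$ of class $C^1$, without critical points, such that $d_m(f)\le4/3$ if $n=2$, and $d_m(f)=n-1$ if $n\ge3$.*

We first construct the function and establish two lemmas. Write $x=(y,t)\in\mathbb R^{n-1}\times\mathbb R$. Choose a set of integers $\mathcal J$ and unit vectors $e_j\in\mathbb R^{n-1}$ as follows.

- If $n\ge3$, let $\mathcal J=\{10,11,\dots\}$. Let $e_j$ be the first coordinate vector for odd $j$, and the second for even $j$.
- If $n=2$, let $e_j=1$. Let $\mathcal J$ be the union of the blocks $\{m_k,\dots,m_k^2\}$, where $m_1=10$ and $m_{k+1}=2m_k^2$.

The functions $g(u)=\operatorname{dist}(u,\mathbb Z)-\frac14$ and $G(u)=\int_0^ug$ are $1$-periodic. Set

$$\Phi_j(y,s)=j!\,\langle e_j,y\rangle+j!^2s,\qquad w=\sum_{j\in\mathcal J}\frac{G(\Phi_j)}{j!\,(j+2)!},\qquad U(y,s)=s-\frac{|y|^2}2+w(y,s).$$

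Since $\sum_{j\ge10}j!/(j+2)!=1/11$, the function $U$ is $C^1$, with $\frac12\le\partial_sU\le\frac32$. For the same reason,

$$v=\nabla_yw=\sum_{j\in\mathcal J}\frac{g(\Phi_j)}{(j+2)!}\,e_j$$

is $\frac1{11}$-Lipschitz in $y$.

Define $f$ by $U(y,f(y,t))=t$, and write $s=f(x)$. Then $f$ is $C^1$, the map $x\mapsto(y,s)$ is a $C^1$ diffeomorphism, and $\nabla f$ is a positive multiple of $(y-v,1)$.

The function $U(\cdot,s)+|\cdot|^2/4$ is concave. Hence, if $s\ge s'$ and $(y_\theta,t_\theta)=(1-\theta)x+\theta x'$, then

$$t_\theta\le U(y_\theta,s)-\tfrac14\theta(1-\theta)|\Delta y|^2-\tfrac12\theta|\Delta s|.$$

Consequently,

$$f(y_\theta,t_\theta)\le s-\tfrac16\theta(1-\theta)\big(|\Delta y|^2+|\Delta s|\big).$$

On a ball we have $|\Delta x|^2\le C(|\Delta y|^2+|\Delta s|)$, so $f\in\mathcal Q_n$. The four normal cones of Section 2 all equal $\mathbb R_+(y-v,1)$.

Let $\xi=\lambda\,(y-v,1)$ be monotone on a set $E$, with $\lambda>0$. To bound $\dim E$, we may assume that $E$ is bounded and that $1\le\lambda\le2$. For the rest of this section, $C$ denotes constants depending only on $n$ and on a bound for $E$. Put

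$$z=4y-v.$$

**Lemma 3.2.** *Any two points of $E$ satisfy*

$$-\Delta\lambda\,\Delta s\le|\Delta z|^2,\qquad|\Delta y|+|\Delta v|\le2|\Delta z|+5|\Delta\lambda\,\Delta s|^{1/2}.$$

*Proof.* Since $y-v=-\nabla_yU(y,s)$,

$$\langle y-v,\Delta y\rangle+\Delta t=\big[U(y',s')-U(y',s)\big]+\big[U(y',s)-U(y,s)-\langle\nabla_yU(y,s),\Delta y\rangle\big].$$

The right side equals $\alpha\Delta s-\beta|\Delta y|^2$ for some $\alpha\in[\frac12,\frac32]$ and $\beta\in[0,1]$. Monotonicity therefore reads

$$0\le\lambda'\langle\Delta y-\Delta v,\Delta y\rangle+\Delta\lambda\,\big(\alpha\Delta s-\beta|\Delta y|^2\big).$$

It gives $\langle\Delta v,\Delta y\rangle\le2|\Delta y|^2+(\alpha/\lambda')\Delta\lambda\,\Delta s$. Expanding $|4\Delta y-\Delta v|^2$, we obtain

$$|\Delta v|^2\le|\Delta z|^2+c\,\Delta\lambda\,\Delta s,\qquad c=8\alpha/\lambda'\in[2,12].$$

Both assertions follow, because $4|\Delta y|\le|\Delta z|+|\Delta v|$. □

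A *column of width $\eta$* is a subset $E'\subseteq E$ with $\operatorname{diam}z(E')\le\eta$. The set $E$ is a union of $C\eta^{1-n}$ such columns when $\eta\le1$. Given a column, let $M_j$ be the number of intervals $[i/j!^2,(i+1)/j!^2)$, $i\in\mathbb Z$, that meet $f(E')$. Put

$$\sigma_j=\frac{j!^2}{(j+2)!},\qquad\varepsilon_j=\sum_{i\in\mathcal J,\ i>j,\ e_i=e_j}\frac1{(i+2)!}.$$

For $j\ge10$ we have $\sigma_j\ge j!/(2j^2)$ and $\sigma_{j+1}\ge3\sigma_j$.

**Lemma 3.3.** *Let $j\in\mathcal J$, $0<\delta\le1$ and $\eta\le\sqrt\delta/j!$. A column of width $\eta$ is a union of at most $C(M_j+1/\delta)$ sets on each of which*

$$|\Delta\lambda|\le\delta,\qquad|\Delta s|\le C\Big(\frac{\delta}{\sigma_j^2}+\frac{\eta+\varepsilon_j}{\sigma_j}\Big).\tag{3.1}$$

*Proof.* Divide the column into its $M_j$ parts, and consider those whose index $i$ has a given parity. If $x'$ lies in a later part than $x$, then $\Delta s\ge j!^{-2}$, and Lemma 3.2 gives $\lambda'\ge\lambda-\delta$. Telescoping for each parity shows that the oscillations of $\lambda$ on all the parts add up to at most $2+M_j\delta$. The column is therefore a union of at most $2M_j+2/\delta$ sets on which $|\Delta\lambda|\le\delta$ and $|\Delta s|\le j!^{-2}$.

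On such a set, Lemma 3.2 gives $|\Delta y|\le7/j!$, whence $|\Delta\Phi_j|\le8$. Split it into at most $17$ subsets according to the integer part of $2\Phi_j$. On each subset, $|\Delta g(\Phi_j)|=|\Delta\Phi_j|$. Isolate the term of index $j$ in the series for $\langle v,e_j\rangle$. Since $\sum_{10\le i<j}\sigma_i\le\sigma_j/2$, we get

$$|\Delta v|\ge\tfrac12\sigma_j|\Delta s|-\tfrac1{11}|\Delta y|-\varepsilon_j.$$

By Lemma 3.2 again,

$$\tfrac12\sigma_j|\Delta s|\le2\eta+\varepsilon_j+5(\delta|\Delta s|)^{1/2},$$

and (3.1) follows. □

*Proof of Theorem 3.1.* Suppose first that $n\ge3$. Because the directions alternate, $\varepsilon_j\le2/(j+4)!$. Fix a large $l$ and a column of width $\eta=1/(l+4)!$. For $10\le j<l$, apply Lemma 3.3 with $\delta=j^{-6}$. The bound for $|\Delta s|$ in (3.1) is at most $C/(j+1)!^2$. Hence

$$M_{j+1}\le C(M_j+j^6),\qquad\text{and so}\qquad M_l\le C^l.$$

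On each of these $M_l$ parts, $|\Delta s|\le l!^{-2}$ and $|\Delta y|\le7/l!$. In the coordinates $(y,s)$, each part is thus covered by $C\,l!^{\,n-1}$ cubes of side $l!^{-2}$. Summing over the columns, we cover $E$ by

$$C^l\,(l+4)!^{\,n-1}\,l!^{\,n-1}=(l!^2)^{n-1+o(1)}$$

such cubes. Therefore $\dim E\le n-1$, and Proposition 2.3 gives $d_m(f)=n-1$.

Now let $n=2$. Take a block $\{m,\dots,l\}$ of $\mathcal J$, where $l=m^2$. Put $P=l!$ and fix a column of width $\eta=P^{-2}$. For $m\le j<l$ we have $\eta+\varepsilon_j\le3/(j+3)!$. With $\delta=j^{-6}$, the bound for $|\Delta s|$ in (3.1) is at most $Cj/(j+1)!^2$, so

$$M_{j+1}\le Cj\,(M_j+j^6).$$

Since $M_m\le C\,m!^2$, it follows that $M_l\le C^l\,m!^2\,l!=P^{1+o(1)}$ as $m\to\infty$.

The next block begins at $2l$, so $\varepsilon_l\le1/(2l)!\le P^{-2}$. Apply Lemma 3.3 once more, with $j=l$ and $\delta=1/P$. It divides the column into $P^{1+o(1)}$ sets on which

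$$|\Delta s|\le P^{-3+o(1)}\qquad\text{and, by Lemma 3.2,}\qquad|\Delta y|\le P^{-2+o(1)}.$$

Each of them is covered by $P^{1+o(1)}$ squares of side $P^{-3}$. There are at most $CP^2$ columns, so $P^{4+o(1)}$ such squares cover $E$. Hence $\dim E\le4/3$. □

## 4. Large sets of cyclic monotonicity in the plane

Let $n=2$. Call $x\in\Omega$ an *elliptic point* if it lies on the boundary of $S_{f(x)}$, and this convex curve has a second order Taylor expansion at $x$ with nonzero curvature.

**Theorem 4.1.** *If the elliptic points of $f$ form a set of positive outer measure, then $f$ has a set of cyclic monotonicity of dimension at least $4/3$.*

The main step is the following lemma, which does not involve $f$. The coordinates of the plane are now called $(y,\tau)$. In the application they will straighten the osculating parabolas of the level curves.

**Lemma 4.2.** *Let $b\ge100$ be an integer, let $F\subset\mathbb R^2$ be compact with $|F|>0$, and let $q:F\to\mathbb R$ be continuous. Put $h(x,x')=\Delta\tau+q(x)\Delta y$, and assume that*

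$$|\Delta q|\le\frac1{8b^5}\max\big\{|\Delta y|,\ |h(x,x')|^{1/2}\big\}\qquad(x,x'\in F).\tag{4.1}$$

*Then there are a compact set $E\subseteq F$ with $\dim E\ge\frac43-\frac{10}{\log b}$, and functions $\lambda:E\to[1,2]$ and $\varphi:E\to\mathbb R$, such that*

$$\varphi(x')-\varphi(x)\ge\lambda(x)\big(h(x,x')-\tfrac12|\Delta y|^2\big)\qquad(x,x'\in E).\tag{4.2}$$

*Proof.* **Step 1: cells.** Put

$$W_k=b^{-k},\qquad A_k=b^{-3}W_k^2,\qquad K_k=\frac{(b/72)^k}{7b^3}.$$

A *cell of generation $k$* is a compact set $Q\subseteq F$ of positive area, equipped with a point $x_Q\in Q$, a number $\varphi_Q$, and a compact interval $\Lambda_Q\subseteq[1,2]$ of length $J_Q>0$. The interval $\Lambda_Q$ will contain the values of $\lambda$ on $E\cap Q$. With

$$R_Q=A_k/J_Q,\qquad h_Q=h(x_Q,\cdot),\qquad Z_Q=\overline B\big(h_Q(Q),W_k^2\big)\subset\mathbb R,$$

we require:

- (C1) $|\Delta y|\le W_k$ and $|\Delta q|\le b^{-5}W_k$ on $Q$;
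- (C2) $|h_Q|\le2R_Q$ on $Q$;
- (C3) $K_k|Z_Q|\le J_Q\le7K_kR_Q$.

By (C3), $R_Q^2\ge A_k/(7K_k)\ge W_k^3$, so that

$$J_Q\le b^{-k/2}.\tag{4.3}$$

By (C1), for $x,x'\in Q$,

$$|h_Q(x')-h_Q(x)-h(x,x')|=|q(x_Q)-q(x)|\,|\Delta y|\le A_{k+1}.\tag{4.4}$$

Start with a compact $Q_0\subseteq F$ of positive area and sufficiently small diameter, with any base point, $\varphi_{Q_0}=0$ and $\Lambda_{Q_0}=[1,1+b^{-3}]$. Then $R_{Q_0}=1$ and $|Z_{Q_0}|\le6$, so $Q_0$ is a cell of generation $0$.

**Step 2: the children of a cell.** Let $Q$ be a cell of generation $k$. Abbreviate $J=J_Q$, $R=R_Q$, $W=W_{k+1}$, $A=A_{k+1}$ and $\delta=W^2$. Note that $A\le\delta$.

Cut $Q$ by the strips $iW\le y\le(i+1)W$. Keep the pieces of one parity of $i$, carrying at least half the area, and call those of positive area *columns*. We treat each column $Y$ separately.

The intervals $[i\delta,(i+1)\delta]$ that meet $h_Q(Y)$ lie in $Z_Q$. Their number is therefore at most $\nu=|Z_Q|/\delta$, and $\nu\ge b$. Call their preimages in $Y$ under $h_Q$ *slabs*. By (4.4) and (4.1), $q$ oscillates by at most $b^{-5}W/4$ on a slab.

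The set $q(Q)$ is covered by $2b$ intervals of length $b^{-5}W/2$. We can thus sort the slabs into $2b$ classes, with $|\Delta q|\le b^{-5}W$ on the union of each class. Divide the classes into groups of at most $\lceil\nu/b\rceil$ slabs, using at most $3b$ groups altogether. Let $D$ be the union of the slabs in a group of largest area, and let $Z=\overline B(h_Q(D),\delta)$. Then

$$|D|\ge\frac{|Y|}{3b},\qquad|Z|\le3\delta\lceil\nu/b\rceil\le\frac{6|Z_Q|}b.$$

Consider on $\mathbb R$ the density

$$\omega=6K_{k+1}\mathbf 1_Z+\frac J{10R}.$$

By (C3),

$$\omega\le7K_{k+1},\qquad\int_{-2R}^{3R}\omega\le\frac{K_k|Z_Q|}2+\frac J2\le J.$$

Starting at $-2R$, lay off consecutive closed intervals $I_1,I_2,\dots$ with

$$|I_i|\int_{I_i}\omega=A,$$

until $[-2R,2R]$ is covered. The upper and lower bounds on $\omega$ give

$$\delta\le W^{3/2}\le|I_i|\le\sqrt{10}\,R/b\le R.\tag{4.5}$$

So there are finitely many intervals, all contained in $[-2R,3R]$. On their union define a convex $C^1$ function $\Psi$ by the following conditions: $\Psi(0)=\varphi_Q$, $\Psi'(-2R)=\min\Lambda_Q$, and on each $I_i$ the derivative $\Psi'$ is affine and increases by $\int_{I_i}\omega$. All values of $\Psi'$ lie in $\Lambda_Q$.

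Choose a residue class of $i$ modulo $36$ for which the sets $Q'=D\cap h_Q^{-1}(I_i)$ have total area at least $|D|/36$. Those of positive area are the *children* of $Q$ in the column $Y$. Give each child any base point $x_{Q'}\in Q'$, and put

$$\Lambda_{Q'}=\Psi'(I_i),\qquad\varphi_{Q'}=\Psi(h_Q(x_{Q'})).$$

Then $J_{Q'}=\int_{I_i}\omega$ and $R_{Q'}=|I_i|$.

We check that $Q'$ is a cell of generation $k+1$. Condition (C1) and the second inequality of (C3) hold by construction. Condition (C2) follows from (4.4) and (4.5).

For the first inequality of (C3), let $T=h_Q(Q')\subseteq I_i$. By (4.4), $Z_{Q'}$ lies in a translate of $\overline B(T,2\delta)$. Every component of $\overline B(T,\delta)$ has length at least $2\delta$. Moreover, $\overline B(T,\delta)$ has measure at least $\delta$ inside $I_i$ and at most $2\delta$ outside. Hence

$$|Z_{Q'}|\le2\,|\overline B(T,\delta)|\le6\,|Z\cap I_i|\le J_{Q'}/K_{k+1}.$$

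The construction has three further properties.

- (P1) The children of $Q$ have total area at least $|Q|/(216b)$.
- (P2) For the children in any one column, $\sum J_{Q'}\le J_Q$.
- (P3) Points of different columns satisfy $|\Delta y|\ge W_{k+1}$. Different children in one column are separated by at least $35$ of the intervals $I_i$.

Let $E$ be the intersection, over $k$, of the unions of the cells of generation $k$ obtained from $Q_0$.

**Step 3: the dimension.** Define a probability measure $\mu$ on $E$ by dividing the mass of each cell among its children in proportion to their areas. The map $x\mapsto(y,h_Q(x))$ preserves area, so

$$|Q|\le W_k|Z_Q|\le W_kJ_Q/K_k.$$

By (P1), and since $216\cdot72<e^{10}$, a cell of generation $k$ satisfies

$$\mu(Q)\le Ce^{10k}b^{-k}J_Q.\tag{4.6}$$

In this step, $C$ may depend on $b$, $q$ and $Q_0$.

All the functions $h_Q$ are $L$-Lipschitz, with $L=1+\max|q|$. By (P3) and (4.5), distinct cells of generation $k$ are at least $b^{-3k/2}/L$ apart.

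Let $B$ be a Borel set of diameter $d\in(0,1/L)$. Let $k$ and $l$ be the largest integers with $b^{-3k/2}>Ld$ and $b^{-l}>d$. Then $l\ge k$, and $B$ meets at most one cell of generation $k$. It also meets at most one column of any cell of generation less than $l$. By (P2) and (4.3), the sum of $J_Q$ over the cells of generation $l$ that meet $B$ is at most $b^{-k/2}$. Now (4.6) gives

$$\mu(B)\le Ce^{10l}\,b^{-l}\,b^{-k/2}\le C\,d^{\,4/3-10/\log b}.$$

The mass distribution principle [8, Chapter 4] yields the stated bound on $\dim E$.

**Step 4: the potential.** For $x\in E$, let $\lambda(x)$ be the common point of the intervals $\Lambda_Q$ with $x\in Q$. Put

$$\varphi_k(x)=\varphi_Q+\lambda(x)h_Q(x),$$

where $Q$ is the cell of generation $k$ containing $x$.

Let $\Psi$ belong to the column of $Q$ containing $x$, and let $u=h_Q(x)$. By (C2),

$$|\Psi(u)-\varphi_k(x)|\le2R_QJ_Q=2A_k.$$

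If $Q'$ is the child containing $x$ and $u_0=h_Q(x_{Q'})$, then (4.4) gives

$$|\varphi_{k+1}(x)-\Psi(u)|\le|\Psi(u_0)+\lambda(x)(u-u_0)-\Psi(u)|+2A_{k+1}\le3A_{k+1}.$$

Thus $|\varphi_{k+1}-\varphi_k|\le3A_k$. The functions $\varphi_k$ converge to a function $\varphi$ satisfying

$$|\varphi(x)-\varphi_k(x)|\le4A_k,\qquad|\varphi(x)-\Psi(u)|\le7A_{k+1}.\tag{4.7}$$

Take distinct $x,x'\in E$. Let $Q$, of generation $k$, be the last cell containing both, and put $u=h_Q(x)$, $u'=h_Q(x')$. Since $\lambda\ge1$, (4.2) will follow if

$$H:=\varphi(x')-\varphi(x)-\lambda(x)h(x,x')\ge-\tfrac12|\Delta y|^2.$$

If $x,x'$ lie in different columns, then (4.4), (4.7) and (P3) give

$$H\ge(\lambda(x')-\lambda(x))u'-8A_k-2A_{k+1}\ge-11A_k=-\frac{11}bW_{k+1}^2\ge-\tfrac12|\Delta y|^2.$$

If they lie in the same column, then (4.4) and (4.7) give

$$H\ge\int_u^{u'}\big(\Psi'(r)-\lambda(x)\big)\,dr-16A_{k+1}.$$

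Whatever the order of $u$ and $u'$, the interval of the child containing $x$ contributes at least $-A_{k+1}$ to this oriented integral. All other contributions are nonnegative. Each of the intervening intervals, of which there are at least $35$, contributes at least $A_{k+1}/2$, because $\Psi'$ is affine on it. Hence $H\ge(\frac{35}2-17)A_{k+1}\ge0$. □

**Lemma 4.3.** *Let $\Gamma$ be a set of elliptic points with $|\Gamma|>0$, and let $b\ge100$ be an integer. There is a compact set $E\subseteq\overline\Gamma\cap\Omega$, with $\dim E\ge\frac43-\frac{10}{\log b}$, on which $N^a$ has a selection that is bounded, is bounded away from zero, and has a potential.*

*Proof.* We repeatedly divide $\Gamma$ into countably many parts and keep one of positive outer measure. We may thus assume that $\overline\Gamma$ is a compact subset of $\Omega$. We may also assume that, in suitable orthonormal coordinates $(y,t)$, the outer normal at each $x\in\Gamma$ is $(p(x),1)$ with $|p(x)|\le1$. Put

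$$u_x(\eta)=\sup\{t:(\eta,t)\in S_{f(x)}\},\qquad\gamma=(48b^5)^{-2}.$$

By ellipticity, we may further assume that there are rational numbers $\kappa,r>0$ such that

$$\big|u_x(y+\zeta)-t+p(x)\zeta+\tfrac\kappa2\zeta^2\big|\le\gamma\kappa\zeta^2\qquad\big(x=(y,t)\in\Gamma,\ |\zeta|\le r\big).\tag{4.8}$$

Set $\tau=t/\kappa+y^2/2$ and $q=p/\kappa-y$. The function $h$ of Lemma 4.2 then satisfies

$$h(x,x')-\tfrac12|\Delta y|^2=\kappa^{-1}\langle(p(x),1),x'-x\rangle.\tag{4.9}$$

For distinct $x,x'\in\Gamma$, put $W=\max\{|\Delta y|,|h(x,x')|^{1/2}\}$ and $\ell=W/\sqrt\gamma$. Taking $\Gamma$ of small diameter, we ensure that $2\ell\le r$. For $\zeta=\pm\ell$, (4.8) gives

$$\big|\kappa^{-1}(u_{x'}-u_x)(y'+\zeta)-h(x,x')+\zeta\,\Delta q\big|\le5\gamma\ell^2=5W^2.$$

The sublevel sets are nested, so $u_{x'}-u_x$ does not change sign. Therefore $\ell|\Delta q|\le6W^2$, which is (4.1).

In particular, $q$ is uniformly continuous on $\Gamma$. It extends to $F=\overline\Gamma$, where (4.1) persists, and $p$ extends with it. By Proposition 2.1 ii), $(p(x),1)\in N^a(x)$ on $F$. The change of variables $(y,t)\mapsto(y,\tau)$ is a diffeomorphism, so Lemma 4.2 applies to $F$. By (4.2) and (4.9), $\varphi$ is a potential for $\xi=\kappa^{-1}\lambda\,(p,1)$. □

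*Proof of Theorem 4.1.* Let $\Gamma$ be a bounded set of elliptic points with $|\Gamma|>0$. Then $T\mapsto|\Gamma\cap f^{-1}(T)|$ is a nonzero finite Borel measure on $\mathbb R$. It has no atoms, since boundaries of convex sets are null. So there are compact intervals $T_1,T_2,\dots$, each of positive measure, with $\max T_j<\min T_{j+1}$.

Lemma 4.3 provides compact sets $E_j\subseteq f^{-1}(T_j)$ with $\dim E_j>4/3-1/j$, together with selections $\xi_j$ and potentials $\varphi_j$. Each $\varphi_j$ is Lipschitz, since $\xi_j$ is bounded.

We join these pieces by a rescaling in the manner of Afriat [1]. Suppose that a bounded selection $\xi$ with potential $\varphi$ has been defined on $E'=E_1\cup\dots\cup E_{j-1}$. This compact set lies in the open set $\{f<\min T_j\}$. Since $\xi_j$ is a selection of $N^<$ bounded away from zero, there is $c>0$ such that

$$\langle\xi_j(x),x'-x\rangle\le-2c\qquad(x\in E_j,\ x'\in E').$$

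Replace $E_j$ by a compact piece of the same dimension and small diameter, and add a constant to $\varphi_j$, so that $0\le\varphi_j\le c$. Choose $\alpha$ with

$$\alpha\ge\varphi(x')+\langle\xi(x'),x-x'\rangle\qquad(x\in E_j,\ x'\in E'),$$

and then $\beta>0$ with $\alpha-\beta c\le\min_{E'}\varphi$. Extending $(\xi,\varphi)$ to $E_j$ by $(\beta\xi_j,\alpha+\beta\varphi_j)$ preserves (2.1). By induction, $\bigcup_jE_j$ is a set of cyclic monotonicity, and its dimension is at least $4/3$. □

**Corollary 4.4.** *Every $f\in\mathcal Q_2$ has a set of cyclic monotonicity of dimension at least $4/3$. Moreover,*

$$\min_{f\in\mathcal Q_n}d_c(f)=\min_{f\in\mathcal Q_n}d_m(f)=\begin{cases}4/3,&n=2,\\ n-1,&n\ge3,\end{cases}$$

*and both minima are attained by a $C^1$ function without critical points.*

*Proof.* Let $f\in\mathcal Q_2$ and $\inf f<a<\sup f$. The boundary of $S_a$ is a convex curve, so it has a second order expansion at almost every point $x$ with respect to length. Let $\kappa$ be the curvature at such a point. Take the two nearby points of the curve with tangential coordinates $\pm\zeta$. Their midpoint is at distance $\kappa\zeta^2/2+o(\zeta^2)$ from $x$. By (2.2), the value of $f$ there is at most $f(x)-c\zeta^2$. As $f$ is locally Lipschitz, $\kappa>0$.

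Thus each of these level sets contains a set of elliptic points of positive length. By the coarea formula [7], a null set meets almost every level set of a locally Lipschitz function in a set of zero length. The elliptic points therefore have positive outer measure, and Theorem 4.1 applies. The remaining assertions follow from Proposition 2.3 and Theorem 3.1. □
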